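# Invariant Hahn-Banach and Kuhn-Tucker Theorems without Amenability: When the Real-Valued Case Implies the Vector-Valued One

Claude

*Autonomous unpublished manuscript*

**Abstract:** The invariant Hahn-Banach, sandwich, separation and Kuhn-Tucker theorems with values in a Dedekind complete vector lattice $R$ hold, under algebraic interior conditions, for all linear actions of right amenable semigroups. We ask whether amenability can be replaced by the weakest possible hypothesis, namely that the real-valued theorems hold for the given action. Let $G$ be right cancellative and not right amenable, for instance any non-amenable group. We prove that the replacement is possible for all actions of $G$ iff the positive linear functionals separate the points of $R$. For $R=L^0[0,1]$, the least number of generators of a counterexample is the covering number of the null ideal. For the same $G$, the $L^a[0,1]$-valued theorems imply the $L^b[0,1]$-valued ones for all actions iff $a\le b$ or $b\ge1$, and no single range space yields the theorems for all the others.

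**Keywords:** Vector lattice; Amenability; Hahn-Banach theorem; Kuhn-Tucker theorem; Automatic continuity; Covering number.

## 1. Introduction

The basic existence theorems of convex analysis remain true when the real line is replaced by a Dedekind complete vector lattice (see [1-3]). Versions invariant under a semigroup of linear maps go back to Agnew and Morse [4] and Klee [5], and their connection with amenability was developed in [6-8]. Boccuto [9] gave Hahn-Banach, sandwich, separation, Farkas and Kuhn-Tucker theorems for convex subinvariant operators and right amenable semigroups.

If these theorems are required for all actions of a semigroup $G$, then amenability is also necessary (see [8] and [9, Remark 4.3]), and the choice of the range plays no role. However, a particular action of a non-amenable group may satisfy all of them. For a given action, the evident necessary condition for the vector-valued theorems is the validity of the real-valued ones. So the best conceivable improvement of [9] would assume only this condition. As far as we know, whether it suffices has not been determined before.

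We settle this question for all right cancellative semigroups which are not right amenable. The improvement is true for all actions exactly when the positive functionals separate the points of the range (Theorem 3.5). It is always true for countably generated actions. For measurable functions modulo null sets, and for Borel functions modulo meagre sets, we find the exact number of generators at which it first fails (Theorem 3.6). We also obtain a strictly ordered continuum of invariant Hahn-Banach properties, and show that there is no strongest range space (Theorems 4.2 and 4.3).

The examples rest on an automatic boundedness theorem for subinvariant seminorms. It implies that an infinite group is non-amenable iff every translation invariant convex function on $\ell^\infty(G)$ is continuous. Automatic continuity was studied for invariant linear functionals by Saeki [10] and Willis [11], and for linear operators commuting with an abelian group by Johnson [12]. One of our tools, Lemma 3.2, is modelled on the theorem of Bartholdi [13] that, over the group algebra of a non-amenable group, some free module of finite rank embeds in one of smaller rank. We need a norm estimate, which we derive from the Kesten-Day criterion [14] and a theorem of Kashin [15].

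## 2. Preliminaries

Throughout, $R$ and $S$ are nonzero Dedekind complete vector lattices. We write $R[B]$ for the order ideal generated by $B\subset R$. For $c>0$, the ideal $R[c]$ is a Banach space under its order unit norm, and its positive functionals separate its points. In general, the positive functionals *separate the points* of $R$ iff for each $c>0$ there is a positive linear $\varphi:R\to\mathbb R$ with $\varphi(c)>0$. We use the Hahn-Banach-Kantorovich theorem: an $R$-valued linear map, dominated on a subspace by an everywhere defined sublinear map, has a dominated linear extension (see [2]).

Let $G$ be a semigroup, and let $G^1$ be $G$ with an identity adjoined. We call $G$ *right cancellative* iff $gs=hs$ implies $g=h$. A *$G$-space* is a real vector space $X$ on which $G$ acts linearly, with $(gh)x=g(hx)$. The adjoined identity acts as the identity map. A set $B$ *generates* $X$ iff $G^1B$ spans $X$. Put
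$$J(X):=\operatorname{span}\{x-gx:\ x\in X,\ g\in G\}.$$

A map $p$ is *subinvariant* (resp. *superinvariant*) iff $p(gx)\le p(x)$ (resp. $p(gx)\geq p(x)$) for all $g$ and $x$. An $R$-valued *seminorm* is a sublinear map $q$ with $q(-x)=q(x)$. If $p$ is sublinear and subinvariant, then $\hat p(x):=p(x)\vee p(-x)$ is a subinvariant seminorm, and $|p|\le\hat p$.

We say that $X$ *has* $\mathrm{HB}(R)$ iff every subinvariant sublinear $p:X\to R$ dominates an invariant linear map. In particular, this holds when $X$ carries no nonzero $R$-valued subinvariant seminorm. If $G$ is right amenable, every $G$-space has $\mathrm{HB}(R)$ by [9, Theorem 3.1]. The following criterion is classical (compare [4, 5]).

**Lemma 2.1.** *A sublinear map $p:X\to R$ dominates an invariant linear map iff $p\ge0$ on $J(X)$.*

**Proof.** A linear map is invariant iff it vanishes on $J(X)$. This gives necessity. For sufficiency, take a dominated extension of the zero map on $J(X)$. □

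Consequently, $\mathrm{HB}(R)$ implies $\mathrm{HB}(S)$ whenever $S$ is a vector sublattice of $R$. In particular it implies $\mathrm{HB}(\mathbb R)$.

We denote by $D^{(0)}$ the algebraic interior of $D\subset X$. Statements (a)-(d) below correspond to Theorems 3.4, 3.3, 3.1 and 3.2 of [9], respectively.

**Proposition 2.2.** *For a $G$-space $X$, the property $\mathrm{HB}(R)$ is equivalent to each of the following statements.*

(a) *Let $A,B\subset X\times R$ be invariant under the action on the first coordinate, and let the cone $C$ generated by $A-B$ be convex. Suppose that $0$ is algebraically interior to the projection of $A-B$ on $X$, and that $y\geq0$ whenever $(0,y)\in A-B$. Then there are an invariant linear $L:X\to R$ and $r\in R$ with $L(x)-y\le r$ on $A$ and $L(x)-y\ge r$ on $B$.*

(b) *Let $D,E\subset X$ be invariant convex sets with $0\in(D-E)^{(0)}$. Let $f:D\to R$ be convex and subinvariant, and $h:E\to R$ be concave and superinvariant, with $h\le f$ on $D\cap E$. Then there are an invariant linear $L:X\to R$ and $r\in R$ with $L-r\le f$ on $D$ and $L-r\ge h$ on $E$.*

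(c) *Let $f:D\to R$ be convex and subinvariant on an invariant convex set, and let $Z$ be an invariant subspace meeting $D^{(0)}$. Every invariant linear $L_0:Z\to R$ with $L_0\le f$ on $D\cap Z$ has an invariant linear extension $L:X\to R$ with $L\le f$ on $D$.*

(d) *Statement* (c) *holds for $Z=\{0\}$.*

**Proof.** Assume $\mathrm{HB}(R)$. To get (a) we follow [9]. The sets $\{y:(x,y)\in C\}$ are nonempty. They are bounded below, since $(x,y),(-x,y')\in C$ implies $y\ge-y'$. Their infima define a subinvariant sublinear map $p$. An invariant linear $L\le p$ satisfies $L(x_1)-y_1\le L(x_2)-y_2$ for $(x_1,y_1)\in A$ and $(x_2,y_2)\in B$. Take for $r$ the supremum of the left side.

Applying (a) to the epigraph of $f$ and the hypograph of $h$ gives (b). Applying (b) with $h=L_0$ gives $L-L_0\ge r$ on $Z$. Hence $L=L_0$ on $Z$ and $r\le0$, which proves (c). Finally, (c) implies (d), and (d) with $D=X$ implies $\mathrm{HB}(R)$. □

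The Farkas and Kuhn-Tucker theorems [9, Theorems 4.1 and 4.2] are deduced there from (a) with no further use of amenability, so they also follow from $\mathrm{HB}(R)$. They concern an invariant ordering cone $X^+$, an invariant convex set $X_0$, an equivariant constraint $U:X_0\to X$ and an invariant objective $V:X_0\to R$. The hypotheses are $0\in(U(X_0)+X^+)^{(0)}$ and convexity conditions, which are then automatic for linear $U$ and $V$. Both theorems provide a positive invariant linear $L:X\to R$ with
$$V+L\circ U\ge v\quad\text{on }X_0. \tag{1}$$
In the Farkas theorem, $v=0$ and one assumes $V\ge0$ on $\{U\le0\}$. In the Kuhn-Tucker theorem, $v$ is the attained minimum of $V$ on that set.

**Remark 2.3.** Apart from its Theorem 3.1, the paper [9] uses *relative* algebraic interiors. These must be replaced by algebraic interiors, even for amenable groups. Indeed, let $\mathbb Z$ act on $\mathbb R^2$ by $(s,t)\mapsto(s+nt,t)$, and put $f(s,0)=s$ on $D=\mathbb R\times\{0\}$. A linear $L\le f$ has $L(1,0)=1$, whereas invariance forces $L(1,0)=0$. We always understand the six theorems of [9] in the form given above.

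Let $l_b(G,R)$ be the $G$-space of order bounded functions $x:G\to R$, with $(sx)(g)=x(gs)$. Put
$$\|x\|:=\bigvee_{g\in G}|x(g)|\in R .$$
For a finite tuple, $\|\cdot\|$ denotes the supremum over its coordinates.

A right invariant mean is an invariant linear functional on $\ell^\infty(G)=l_b(G,\mathbb R)$ dominated by $f\mapsto\sup f$, and $G$ is *right amenable* iff such a mean exists. Otherwise, by Lemma 2.1, there are $h_i\in\ell^\infty(G)$ and $g_i\in G$ with
$$\sup\ \sum_{i=1}^n(h_i-g_ih_i)<0. \tag{2}$$
The map $x\mapsto\bigvee_gx(g)$ is sublinear and subinvariant, so (2) and Lemma 2.1 give the following.

**Lemma 2.4.** *If $G$ is not right amenable and $0<e\in R$, then no invariant subspace of $l_b(G,R)$ containing $h_1e,\dots,h_ne$ has $\mathrm{HB}(R)$.*

Finally, let $\Omega=\{0,1\}^{\mathbb N}$, with the fair product measure. A finite word $\sigma$ has length $|\sigma|$ and determines a cylinder $[\sigma]$. Let $\mathcal I$ be either the ideal $\mathcal N$ of null sets or the ideal $\mathcal M$ of meagre sets. The real Borel functions modulo $\mathcal I$ form a Dedekind complete vector lattice $L^0(\mathcal I)$, and $L^0(\mathcal N)\cong L^0[0,1]$. The least number of members of $\mathcal I$ which cover $\Omega$ is denoted by $\operatorname{cov}(\mathcal I)$. It lies between $\aleph_1$ and $2^{\aleph_0}$ (see [16]). No Borel set outside $\mathcal I$ is covered by fewer members of $\mathcal I$, because by the zero-one laws countably many of its translates cover $\Omega$ modulo $\mathcal I$.

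## 3. The Main Results

We first give the cases in which the real-valued theorems suffice.

**Theorem 3.1.** *Let $G$ be any semigroup and $X$ a $G$-space with $\mathrm{HB}(\mathbb R)$. Then $X$ has $\mathrm{HB}(R)$ in each of the following cases:*

(a) *the positive functionals separate the points of $R$;*

(b) *$X$ is countably generated;*

(c) *$R=L^0(\mathcal I)$, and $X$ is generated by fewer than $\operatorname{cov}(\mathcal I)$ elements.*

**Proof.** Suppose not. By Lemma 2.1 there are a subinvariant sublinear $p:X\to R$ and $u\in J(X)$ with $c:=p(u)^->0$. Let $B$ generate $X$. Since
$$\Big|p\Big(\sum_i t_ig_ix_i\Big)\Big|\le\sum_i|t_i|\,\hat p(x_i),$$
the map $p$ takes its values in $R':=R[\hat p(B)]$.

It suffices to find a positive functional $\varphi$ on $R'$ with $\varphi(c)>0$. Indeed, let $P_0$ be the projection onto the band generated by $c$. Then $\varphi\circ P_0\circ p$ is real-valued, sublinear and subinvariant, and its value at $u$ is $-\varphi(c)<0$. This contradicts $\mathrm{HB}(\mathbb R)$. In case (a), $\varphi$ exists by hypothesis.

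In case (b), write $\hat p(B)=\{b_1,b_2,\dots\}$. We construct band projections $P_0\ge P_1\ge\cdots$ and positive integers $k_n$ with
$$P_nc>0,\qquad P_nb_n\le k_nc .$$
Given $P_{n-1}$, the Archimedean property yields $k_n$ with $(k_nP_{n-1}c-b_n)^+\ne0$. The projection $P_n$ onto the band generated by this element has the required properties.

Choose positive functionals $\chi_n$ on $R[c]$ with $\chi_n(P_nc)=1$. If $|b|\le t(b_1+\dots+b_j)$ and $n\ge j$, then $|P_nb|\le t(k_1+\dots+k_j)P_nc$. So for each $b\in R'$ the numbers $\chi_n(P_nb)$ are defined for large $n$ and bounded. Their limit along a fixed free ultrafilter defines a positive functional $\varphi$ with $\varphi(c)=1$.

In case (c), call a Borel set $D$ *full at* $\omega\in\Omega$ iff it has density one along the cylinders containing $\omega$ (for $\mathcal N$), or is comeagre in one of them (for $\mathcal M$). The sets full at $\omega$ form a proper filter, which contains the complements of the Borel members of $\mathcal I$. By the Lebesgue density theorem, or by the Baire property, every Borel set is full at all its points outside an exceptional set in $\mathcal I$.

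Fix Borel representatives of $c$ and of $\hat p(x)$ for $x\in B$. Choose $\delta>0$ with $A:=\{c\ge\delta\}\notin\mathcal I$. The exceptional sets of $A$ and of the sets $\{\hat p(x)\le n\}$, with $x\in B$ and $n\in\mathbb N$, are fewer than $\operatorname{cov}(\mathcal I)$ in number. Hence some $\omega\in A$ avoids them all.

Extend the filter of sets full at $\omega$ to an ultrafilter $\mathcal U$ of Borel sets. Then $A\in\mathcal U$, and every element of $R'$ is bounded on some member of $\mathcal U$. Thus $\varphi(b):=\lim_{\mathcal U}b$ is a well-defined positive functional on $R'$, with $\varphi(c)\ge\delta$. □

We now show that these conditions are sharp. **In the rest of this section, $G$ is right cancellative and not right amenable.**

By a *translation matrix* we mean a finite matrix whose entries are finite real linear combinations of elements of $G^1$. It acts on tuples of elements of any $G$-space. We use Kashin's theorem [15]: there is an absolute constant $K$ such that every $\mathbb R^{2n}$ has an $n$-dimensional subspace on which the quadratic mean of the coordinates is at most $K$ times the mean of their absolute values.

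**Lemma 3.2.** *There are $m\in\mathbb N$, $C\ge1$ and $m\times m$ translation matrices $\Phi_0,\Phi_1$ with the following property. For every $R$, every $c\in R^+$ and all $v_0,v_1\in l_b(G,R)^m$ with $\|v_0\|,\|v_1\|\le c$, there is $f\in l_b(G,R)^m$ with*
$$\Phi_0f=v_0,\qquad\Phi_1f=v_1,\qquad\|f\|\le Cc .$$

**Proof.** *Step 1: an average of small norm* (compare [14]). For $s\in G^1$, put $\rho_s\delta_g=\delta_{gs}$. By right cancellation, $\rho_s$ is an isometry of $\ell^2(G)$ into itself.

Suppose that the average of the $\rho_s$, $s\in F$, has norm one for every finite $F\subset G^1$ containing the identity. By uniform convexity, there are unit vectors $\xi$ with $\|\rho_s\xi-\xi\|_2$ arbitrarily small for all $s\in F$. Since
$$\|\rho_s(\xi^2)-\xi^2\|_1\le2\|\rho_s\xi-\xi\|_2,$$
a weak\* cluster point of the probability vectors $\xi^2$ is a right invariant mean. This is excluded, so some average has norm less than one.

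Put $\varepsilon:=1/(24K)$. Taking a power of that average, we get $t_1,\dots,t_l\in G^1$, not necessarily distinct, such that $P:=\frac1l\sum_j\rho_{t_j}$ has norm at most $\varepsilon$.

*Step 2: an $\ell^1$ estimate.* Put $Y=\{1,\dots,l\}^4$, $m=|Y|$, and $s_i(y)=t_{y_i}$ for $y\in Y$ and $1\le i\le4$. By Kashin's theorem there is a subspace $E\subset\mathbb R^{Y\times\{1,\dots,4\}}$ of dimension $2m$ on which
$$\frac1m\sum_{y,i}e(y,i)^2\le K^2|e|_1^2,\qquad\text{where }|e|_1:=\frac1m\sum_{y,i}|e(y,i)|. \tag{3}$$

Let $\nu:G\to E$ be finitely supported. Put $w(g)=|\nu(g)|_1$ and $W=\sum_gw(g)$. Define functions $a_i,w_i$ on $G\times Y$ by
$$a_i(gs_i(y),y)=\nu(g)(y,i),\qquad w_i(gs_i(y),y)=w(g),$$
and by zero at all other points. Right cancellation makes this unambiguous. Set $T\nu:=a_1+a_2+a_3+a_4$, so that $T$ is linear.

Write $\int$ for $\frac1m\sum_{G\times Y}$, and read $0/0$ as $0$. By the definitions and (3),
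$$\sum_i\int|a_i|=W,\qquad\int\frac{a_i^2}{w_i}\le K^2W .$$
For $i\ne j$ the coordinates $y_i,y_j$ vary independently, and so
$$\int\sqrt{w_iw_j}=\|P\sqrt w\|_2^2\le\varepsilon^2W .$$
Hölder's inequality with exponents $4,4,2$ now gives
$$\int|a_ia_j|^{1/2}=\int\Big(\frac{a_i^2}{w_i}\Big)^{1/4}\Big(\frac{a_j^2}{w_j}\Big)^{1/4}(w_iw_j)^{1/4}\le K\varepsilon W .$$

Real numbers satisfy
$$\Big|\sum_ia_i\Big|\ge\sum_i|a_i|-\sum_{i\ne j}|a_ia_j|^{1/2},$$
where the last sum is over ordered pairs. Indeed, if $|a_1|$ is the largest, then the left side is at least $\sum_i|a_i|-2\sum_{j>1}|a_j|$, and $|a_j|\le|a_1a_j|^{1/2}$. There are twelve ordered pairs, and hence
$$\int|T\nu|\ge(1-12K\varepsilon)W=W/2. \tag{4}$$

*Step 3: duality.* Fix a basis $e_1,\dots,e_{2m}$ of $E$, and write $\nu(g)=\sum_k\nu_k(g)e_k$. By (4) and the equivalence of norms on $E$, there is $C\ge1$ such that, for all $\nu$,
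$$\sum_{g,k}|\nu_k(g)|\le C\sum_{h,y}|T\nu(h,y)| .$$
In particular $T$ is injective. Define a $2m\times m$ translation matrix $\Phi$, acting on $f=(f_y)_{y\in Y}$, by
$$(\Phi f)_k=\sum_{y,i}e_k(y,i)\,s_i(y)f_y .$$
Let $\Phi_0$ and $\Phi_1$ be its upper and lower halves.

Write $(v_0,v_1)=(z_1,\dots,z_{2m})$, and put $\Lambda(T\nu):=\sum_{g,k}\nu_k(g)z_k(g)$. On the range of $T$, the linear map $\Lambda$ is dominated by $\zeta\mapsto C\big(\sum_{h,y}|\zeta(h,y)|\big)c$. Extend it, with the same bound, to all finitely supported real functions on $G\times Y$, and put $f_y(h):=\Lambda(\delta_{(h,y)})$. Then $\|f\|\le Cc$. Applying $\Lambda$ to the identity
$$T(\delta_ge_k)=\sum_{y,i}e_k(y,i)\,\delta_{(gs_i(y),y)},$$
we obtain $z_k(g)=(\Phi f)_k(g)$. □

By iteration, finitely many elements can be made to control a whole sequence.

**Lemma 3.3.** *There is $M\ge1$, depending only on $G$, with the following property. Let $(x_k)_{k\ge1}$ be a sequence in $l_b(G,R)$ such that $(M^k\|x_k\|)_k$ is order bounded. Then there is a finite set $F\subset l_b(G,R)$ such that the $G$-space generated by $F$ contains every $x_k$, and $(q(x_k))_k$ is order bounded for every $S$ and every $S$-valued subinvariant seminorm $q$ on that space.*

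**Proof.** Let $C'\ge1$ bound the sum of the absolute values of all real coefficients occurring in $\Phi_0$ and $\Phi_1$. Put $M=2CC'$. Let $M^k\|x_k\|\le c$ for all $k$, and put $\bar x_k=(M^kx_k,0,\dots,0)$.

Fix $k$. By Lemma 3.2, solve $\Phi_0z_1=\bar x_k$, $\Phi_1z_1=0$, and then successively $\Phi_0z_{j+1}=0$, $\Phi_1z_{j+1}=z_j$. The tuple $f^{(k)}:=z_k$ satisfies $\|f^{(k)}\|\le C^kc$. Moreover $\Phi_0\Phi_1^{j-1}f^{(k)}$ equals $\bar x_k$ for $j=k$, and is zero for all other $j\geq1$.

The series $f:=\sum_k(2C)^{-k}f^{(k)}$ converges uniformly on $G$ in the norm of $R[c]$. Translation matrices are continuous for this convergence, so
$$\Phi_0\Phi_1^{k-1}f=(2C)^{-k}\bar x_k=\big((C')^kx_k,0,\dots,0\big). \tag{5}$$
Let $F$ be the set of coordinates of $f$. By (5), the $G$-space generated by $F$ contains each $x_k$.

Given $q$, put $Q(z)=\sum_yq(z_y)$ for $m$-tuples $z$. Subinvariance gives $Q(\Phi_iz)\le C'Q(z)$. Thus (5) yields $q(x_k)\le Q(f)$ for all $k$. □

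**Theorem 3.4.** *Let $G$ be right cancellative and not right amenable. Then every subinvariant seminorm $q:l_b(G,R)\to\mathbb R$ is bounded on each set $\{x:\|x\|\le c\}$, $c\in R^+$. If $R$ has no nonzero positive functional, then $q=0$.*

**Proof.** If $q$ were unbounded on such a set, we could choose $x_k$ with $\|x_k\|\le M^{-k}c$ and $q(x_k)\ge k$. This contradicts Lemma 3.3.

Hence $\theta(b):=\sup\{q(x):\|x\|\le b^+\}$ is finite for each $b\in R$. It is increasing and positively homogeneous. It is also subadditive. Indeed, if $\|x\|\le b+b'$ with $b,b'\ge0$, then the pointwise truncation $x'=(x\wedge b)\vee(-b)$ satisfies $\|x'\|\le b$ and $\|x-x'\|\le b'$.

Suppose that $q(x)>0$. By the real Hahn-Banach theorem there is a linear $\varphi\le\theta$ with $\varphi(\|x\|)=\theta(\|x\|)>0$. Since $\theta$ vanishes on $-R^+$, the functional $\varphi$ is positive. □

We can now determine the range spaces for which the real-valued theorems always suffice. Put
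$$R_0:=\{c\in R:\ \varphi(|c|)=0\text{ for all positive functionals }\varphi\text{ on }R\}.$$
This is an order ideal, and hence is Dedekind complete.

**Theorem 3.5.** *Let $G$ be right cancellative and not right amenable. The following are equivalent:*

(i) *every $G$-space with $\mathrm{HB}(\mathbb R)$ has $\mathrm{HB}(R)$;*

(ii) *the positive functionals separate the points of $R$.*

*If* (ii) *fails, then $l_b(G,R_0)$ has $\mathrm{HB}(\mathbb R)$ but not $\mathrm{HB}(R)$.*

**Proof.** By Theorem 3.1, (ii) implies (i). Suppose that (ii) fails, so that $R_0\ne\{0\}$. By Lemma 2.4, $l_b(G,R_0)$ does not have $\mathrm{HB}(R)$. By Theorem 3.4, it remains to show that every positive functional $\psi$ on $R_0$ is zero.

Fix $e\in R_0^+$, and put $\varphi(b):=\sup_n\psi(b\wedge ne)$ for $b\in R^+$. We claim that $\varphi(b)$ is finite. Otherwise, choose $n_k$ with $\psi(b\wedge n_ke)\ge4^k$, and put
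$$c:=\sum_{k\ge1}2^{-k}(b\wedge n_ke).$$
The $j$-th partial sum belongs to $R_0$ and differs from $c$ by at most $2^{-j}b$. Therefore every positive functional on $R$ vanishes at $c$, that is, $c\in R_0$. But then $\psi(c)\ge2^k$ for all $k$, which is absurd.

The inequalities
$$(b+b')\wedge ne\le b\wedge ne+b'\wedge ne\le(b+b')\wedge2ne$$
show that $\varphi$ is additive on $R^+$. So it extends to a positive functional on $R$. As $e\in R_0$, we get $\psi(e)=\varphi(e)=0$. □

The next result shows that the bound in Theorem 3.1(c) is attained for each such semigroup.

**Theorem 3.6.** *Let $G$ be right cancellative and not right amenable, and let $\mathcal I$ be $\mathcal N$ or $\mathcal M$. The least number of generators of a $G$-space which has $\mathrm{HB}(\mathbb R)$ but not $\mathrm{HB}(L^0(\mathcal I))$ is $\operatorname{cov}(\mathcal I)$.*

**Proof.** The lower bound is Theorem 3.1(c). Put $\kappa=\operatorname{cov}(\mathcal I)$ and $R=L^0(\mathcal I)$.

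The space $\Omega$ is covered by $\kappa$ sets of the form
$$H_\alpha=\limsup_k\,[\sigma_{\alpha,k}]\in\mathcal I,\qquad\alpha<\kappa .$$
For $\mathcal N$, this holds because each null set lies in the upper limit of a sequence of cylinders with summable measures. For $\mathcal M$, cover $\Omega$ by $\kappa$ nonempty closed nowhere dense sets. Each of them is the upper limit of the list of all cylinders meeting it.

For $x\in l_b(G,R)$ and $\alpha<\kappa$, put
$$x_{\alpha,k}:=k\,2^{|\sigma_{\alpha,k}|}\,1_{[\sigma_{\alpha,k}]}\,x .$$
At each point outside $H_\alpha$, only finitely many of these indicators are nonzero. Hence $(M^k\|x_{\alpha,k}\|)_k$ is order bounded in $R$. Let $F(x,\alpha)$ be the finite set given by Lemma 3.3 for this sequence.

Let $B_0=\{h_11_\Omega,\dots,h_n1_\Omega\}$, with $h_i$ as in (2). Obtain $B_{j+1}$ from $B_j$ by adding, for every $x\in B_j$, all the elements $1_{[\sigma]}x$ and all the sets $F(x,\alpha)$. Then $B=\bigcup_jB_j$ has at most $\kappa$ elements. By Lemma 2.4, the $G$-space $X$ generated by $B$ does not have $\mathrm{HB}(R)$.

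Let $q$ be a real subinvariant seminorm on $X$, and suppose that $q(x)>0$ for some $x\in B$. Each cylinder is the disjoint union of its two halves. By subadditivity, we can therefore choose $\omega\in\Omega$ digit by digit so that
$$q(1_{[\sigma]}x)\ge2^{-|\sigma|}q(x)$$
for every initial segment $\sigma$ of $\omega$. Take $\alpha$ with $\omega\in H_\alpha$. Then $q(x_{\alpha,k})\ge kq(x)$ for infinitely many $k$. Since $F(x,\alpha)\subset X$, this contradicts Lemma 3.3.

Thus $q$ vanishes on $B$, and by subinvariance on $X$. Hence $X$ has $\mathrm{HB}(\mathbb R)$. □

When $G$ is countable, "number of generators" may be replaced by "dimension" in Theorem 3.6. We have $\operatorname{cov}(\mathcal N)=\aleph_1$ under the continuum hypothesis, and $\operatorname{cov}(\mathcal N)>\aleph_1$ under Martin's axiom with $2^{\aleph_0}>\aleph_1$ (see [16]). So, already for the free group on two generators, it is independent of ZFC whether $\mathrm{HB}(\mathbb R)$ implies $\mathrm{HB}(L^0[0,1])$ for all actions of dimension $\aleph_1$.

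## 4. Applications

We first show that the failure reaches vector programming, even for a linear program.

**Theorem 4.1.** *Let $G$ be right cancellative and not right amenable, and let $R_0\neq\{0\}$. On $X=l_b(G,R_0)$, all six theorems of* [9]*, in the form given in Section 2, are true with values in $\mathbb R$. Each of them is false with values in $R$.*

**Proof.** By Theorem 3.5 and Section 2, only the failure of the $R$-valued Farkas and Kuhn-Tucker theorems remains to be shown.

Order $X$ pointwise. Let $X_0$ consist of the constant functions $\mathbf c$, for $c\in R_0$, and put $U(\mathbf c)=-\mathbf c$ and $V(\mathbf c)=c$. These maps are linear, $U$ is equivariant, $V$ is invariant, and $U(X_0)+X^+=X$. The minimum of $V$ on $\{U\le0\}$ is $0$, and it is attained at $\mathbf 0$.

A multiplier $L$ as in (1) would satisfy $L(\mathbf c)\le c$ for all $c\in R_0$, and hence $L(\mathbf c)=c$. Take $0<e\in R_0$ and a positive functional $\chi$ on $R[e]$ with $\chi(e)=1$. Since $L$ is positive, $h\mapsto\chi(L(he))$ is well defined on $\ell^\infty(G)$. It is a right invariant mean, a contradiction. □

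Next we compare the spaces $L^a=L^a[0,1]$. The splitting argument is adapted from Day [17].

**Theorem 4.2.** *Let $G$ be right cancellative and not right amenable, and let $a,b\in[0,\infty]$. Every $G$-space with $\mathrm{HB}(L^a)$ has $\mathrm{HB}(L^b)$ iff $a\le b$ or $b\ge1$.*

**Proof.** If $a\le b$, then $L^b$ is a vector sublattice of $L^a$. If $b\ge1$, then $\mathrm{HB}(L^a)$ implies $\mathrm{HB}(\mathbb R)$, which implies $\mathrm{HB}(L^b)$ by Theorem 3.1(a).

Now let $b<\min(a,1)$. By what we have just proved, we may assume $a\le1$. The space $X=l_b(G,L^b)$ does not have $\mathrm{HB}(L^b)$, by Lemma 2.4. We show that every subinvariant seminorm $q:X\to L^a$ vanishes.

The function $N(x):=\int_0^1q(x)^a$ is subadditive and homogeneous of degree $a$. Suppose that $N(x)>0$. Let $\mu$ be the finite measure with density $\|x\|^b$ if $b>0$, and Lebesgue measure if $b=0$. Split $[0,1]$ into $n$ sets of equal $\mu$-measure. One of them, say $A_n$, satisfies $N(1_{A_n}x)\ge N(x)/n$. For integers $n_k$ to be chosen, put
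$$x_k:=k\,n_k^{1/a}\,1_{A_{n_k}}x,\qquad\text{so that}\qquad N(x_k)\ge k^aN(x).$$

If $b>0$, then
$$\int_0^1(M^k\|x_k\|)^b=(kM^k)^b\,n_k^{b/a-1}\,\mu([0,1]).$$
Since $b<a$, we can choose $n_k$ making these integrals summable. Then $\sup_kM^k\|x_k\|\in L^b$. If $b=0$, take $n_k=2^k$. The same supremum is then finite almost everywhere, by the Borel-Cantelli lemma.

In both cases, Lemma 3.3 shows that $(q(x_k))_k$ is order bounded in $L^a$. This contradicts $N(x_k)\to\infty$. □

Nor does any other fixed space succeed where the real line fails.

**Theorem 4.3.** *Let $G$ be right cancellative and not right amenable. For every Dedekind complete vector lattice $S$, there are a Dedekind complete vector lattice $R$ and a $G$-space which has $\mathrm{HB}(S)$ but not $\mathrm{HB}(R)$.*

**Proof.** Take a cardinal $\kappa>|S|$. Let $R$ be the space $L^0$ of the product probability measure on $[0,1]^\kappa$, and let $X=l_b(G,R)$. By Lemma 2.4, it suffices to show that every subinvariant seminorm $q:X\to S$ vanishes.

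Fix $x\in X$, and put $\xi_\alpha(\omega)=1/\omega_\alpha$ for $\alpha<\kappa$. Since $\kappa>|S|$ and $S$ is infinite, there are distinct $\alpha_1,\alpha_2,\dots$ and $t\in S$ with $q(\xi_{\alpha_j}x)=t$ for all $j$. For $n\geq3$, put
$$\eta_n:=\frac{\xi_{\alpha_1}+\dots+\xi_{\alpha_n}}{n\log n},\qquad\text{so that}\qquad q(\eta_nx)\le\frac t{\log n}.$$

As in the weak law for the St. Petersburg game [18], $\eta_n\to1$ in probability. To see this, replace by zero each summand exceeding $n\log n$. This changes $\eta_n$ with probability at most $1/\log n$. The modified variable has mean $\log(n\log n)/\log n$ and variance at most $1/\log n$.

Choose $n_k\to\infty$ such that $|1-\eta_{n_k}|>1/(kM^k)$ has probability at most $2^{-k}$. By the Borel-Cantelli lemma, the sequence $x_k:=k(1-\eta_{n_k})x$ satisfies the hypothesis of Lemma 3.3. So there is $t'\in S$ with $q(x_k)\le t'$ for all $k$, and
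$$q(x)\le\frac{t'}k+\frac t{\log n_k}.$$
Since $S$ is Archimedean, $q(x)=0$. □

The real case of Theorem 3.4 gives a characterization of amenability by convex functions.

**Corollary 4.4.** *An infinite group $G$ is non-amenable iff every convex function $f:\ell^\infty(G)\to\mathbb R$ which is invariant under right translations is norm continuous.*

**Proof.** Let $G$ be non-amenable. The set $\{x:f(x)\vee f(-x)\le f(0)+1\}$ is convex, symmetric, absorbing and invariant. By Theorem 3.4, its Minkowski functional is bounded on the unit ball. So $f$ is bounded above near $0$. Being convex and finite everywhere, it is continuous.

The converse is known (compare [10]). An infinite amenable group has $2^{2^{|G|}}$ right invariant means, by Chou [19]. Hence the quotient of $\ell^\infty(G)$ by the closure of $J(\ell^\infty(G))$ is infinite-dimensional. A discontinuous linear functional on this quotient lifts to a discontinuous invariant one. □

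**Remark 4.5.** Right cancellation cannot simply be omitted from Theorem 3.5. The two-element semigroup with $gh=h$ is not right amenable, but for every finite semigroup $\mathrm{HB}(\mathbb R)$ implies $\mathrm{HB}(R)$.

Indeed, let $G$ be finite and let $X$ have $\mathrm{HB}(\mathbb R)$. Let $p$ be real-valued, sublinear and subinvariant on an invariant subspace $X'$. Extend a linear minorant of $p$ to a linear functional $\ell$ on $X$. Then $x\mapsto\max_{g\in G}\ell(gx)$ is sublinear and subinvariant on $X$, and is at most $p$ on $X'$. So $X'$ inherits $\mathrm{HB}(\mathbb R)$. Each element of $J(X)$ lies in $J(X')$ for some finitely generated $X'$, and the claim follows from Theorem 3.1(b) and Lemma 2.1.

## 5. Conclusions

Among right cancellative semigroups, right amenability is exactly the condition under which the invariant Hahn-Banach property of every action is independent of the range space. Without it, the real-valued theorems yield the $R$-valued ones for all actions precisely when the positive functionals separate the points of $R$. For measurable functions, the first counterexample needs exactly $\operatorname{cov}(\mathcal N)$ generators. We have not determined which semigroups without right cancellation satisfy Theorem 3.5.

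## References

[1] Buskes, G., 1993. "The Hahn-Banach theorem surveyed." *Dissertationes Math.*, vol. 327.

[2] Kusraev, A. G. and Kutateladze, S. S., 1995. *Subdifferentials: Theory and applications*. Dordrecht: Kluwer.

[3] Zowe, J., 1978. "Sandwich theorems for convex operators with values in an ordered vector space." *J. Math. Anal. Appl.*, vol. 66, pp. 282-296.

[4] Agnew, R. P. and Morse, A. P., 1938. "Extensions of linear functionals, with applications to limits, integrals, measures, and densities." *Ann. of Math.*, vol. 39, pp. 20-30.

[5] Klee, V. L., 1954. "Invariant extension of linear functionals." *Pacific J. Math.*, vol. 4, pp. 37-46.

[6] Silverman, R. J., 1956. "Means on semigroups and the Hahn-Banach extension property." *Trans. Amer. Math. Soc.*, vol. 83, pp. 222-237.

[7] Chojnacki, W., 1986. "Sur un théorème de Day, un théorème de Mazur-Orlicz et une généralisation de quelques théorèmes de Silverman." *Colloq. Math.*, vol. 50, pp. 257-262.

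[8] Boccuto, A. and Candeloro, D., 1994. "Sandwich theorems, extension principles and amenability." *Atti Sem. Mat. Fis. Univ. Modena*, vol. 42, pp. 257-271.

[9] Boccuto, A., 2016. "Hahn-Banach, sandwich and separation theorems for invariant functionals with values in ordered vector spaces and applications to nonlinear vector programming." *Academic J. Appl. Math. Sci.*, vol. 2, pp. 45-50.

[10] Saeki, S., 1984. "Discontinuous translation invariant functionals." *Trans. Amer. Math. Soc.*, vol. 282, pp. 403-414.

[11] Willis, G. A., 1986. "Translation invariant functionals on $L^p(G)$ when $G$ is not amenable." *J. Austral. Math. Soc. Ser. A*, vol. 41, pp. 237-250.

[12] Johnson, B. E., 1985. "Continuity of homomorphisms of Banach $G$-modules." *Pacific J. Math.*, vol. 120, no. 1.

[13] Bartholdi, L., 2019. "Amenability of groups is characterized by Myhill's theorem" (with an appendix by D. Kielak). *J. Eur. Math. Soc.*, vol. 21, pp. 3191-3197.

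[14] Day, M. M., 1964. "Convolutions, means, and spectra." *Illinois J. Math.*, vol. 8, pp. 100-111.

[15] Kashin, B. S., 1977. "Diameters of some finite-dimensional sets and classes of smooth functions." *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, pp. 334-351.

[16] Bartoszyński, T. and Judah, H., 1995. *Set theory: On the structure of the real line*. Wellesley: A K Peters.

[17] Day, M. M., 1940. "The spaces $L^p$ with $0<p<1$." *Bull. Amer. Math. Soc.*, vol. 46, pp. 816-823.

[18] Feller, W., 1968. *An introduction to probability theory and its applications*, vol. I, 3rd ed. New York: Wiley.

[19] Chou, C., 1976. "The exact cardinality of the set of invariant means on a group." *Proc. Amer. Math. Soc.*, vol. 55, pp. 103-106.
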